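\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Decentralized Task Offloading in Edge Computing:\\ Sharp Regret Constants and the Price of Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing, $N$ users share $K$ servers of limited capacity and learn from their own rewards where to send their tasks. Wang, Ye and Lui proved a logarithmic regret bound for this problem. Its coefficient has order at least $N^3K/\Delta^2$, and it requires the reward gap $\Delta$ to be known. In this paper, we obtain bounds with sharp numerical constants. For rewards that lie in a unit interval and are independent across users, we give a decentralized scheme whose coefficient of $\ln T$ is at most $\sum_{i,j}1/(2\Delta_{ij})$, up to a factor arbitrarily close to one. Here $\Delta_{ij}$ is the loss from forcing user $i$ onto a non-optimal server $j$. The worst-case coefficient is thus at most $N(K-1)/(2\Delta)$, and we match this within a factor $1-16\Delta^2$ for \emph{every} vector of capacities. Under \emph{arbitrary correlation}, the only change is that the $k$-th smallest gap receives weight $2k-1$ instead of $1$, for $k\le K$. These weights are also sharp. The bounds hold in finite time, and the scheme needs neither the horizon nor, when the optimum is unique, any gap. We also extend the result to servers that only drop excess tasks at random.
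\end{abstract}

\section{Introduction}
An edge server can shorten the delay of a mobile application, but it handles only a few tasks at once. Its value differs from user to user and is not known in advance. Users who decide for themselves must therefore learn a good assignment while competing for capacity.

Wang, Ye and Lui~\cite{wyl} modeled this as a multi-user multi-armed bandit (MAB). Their Theorem~1 bounds the regret of their scheme DEBO by $O(\log T)$, with a coefficient of order at least $N^3K/\Delta_{\min}^2$. Here $\Delta_{\min}$ is the known gap between the best and second best assignments. Alternatively, one can treat the $M\ge N$ resource units of the servers as arms and use BEACON~\cite{beacon}, whose coefficient is $\tilde O(N^2M/\Delta_{\min})$. These bounds leave open a quantitative question: \emph{how much do competition and correlation add to the cost that the users would pay in separate bandit problems?}

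There are three obstacles to a sharp answer. First, a user can try a full server only if another user leaves it, so exploration rates cannot be chosen separately. Second, a change of assignment may involve a long chain of users, whose estimation errors add up. If rewards are correlated, the accuracy also depends on \emph{which users explore in the same slot}. Third, the cost of estimating the gaps and of coordinating the users must stay out of the leading constant.

In this paper, we treat exploration as a circulation in an exchange graph. We choose it by minimizing a potential that contains the weighted number of spanning trees. The same trees then split the circulation into cycles and control how often two users explore together. Our contributions are as follows.
\begin{itemize}
\item We give a decentralized scheme with a finite-time bound that depends on the whole list of gaps (Theorem~\ref{thm:main}). For independent users, its leading constant is the one that Hoeffding's inequality gives for separate bandits with these gaps.
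\item We show that the resulting worst-case constant $N(K-1)/(2\Delta_{\min})$ is exact as $\Delta_{\min}\to0$, for every capacity vector and even among centralized schemes (Theorem~\ref{thm:ind}).
\item We show that the price of correlation is additive and involves at most $K$ gaps, however many users there are. Its constants are also attained (Theorem~\ref{thm:cor}).
\item We remove the server-side auction on which DEBO relies. For a known horizon, the extra cost depends only polylogarithmically on the gaps (Theorem~\ref{thm:passive}).
\end{itemize}

\section{System Model}
We use the homogeneous offloading model of~\cite{wyl}, with $N$ users and $K\ge2$ servers. Users share a clock. They know their own indices, $N$, the capacities and the reward range. Each user observes only its own rewards.

\subsection{User Task Offloading}
In each slot, every user offloads one task. If server $j$ processes the task of user $i$ in slot $t$, the user receives $r_{ij}(t)\in[\underline r,\overline r]$, with unknown mean $\mu_{ij}$ and $\underline r>0$. The arrays $(r_{ij}(t))_{i,j}$ are i.i.d.\ over $t$. We choose units so that $\overline r-\underline r=1$. In other units, our leading coefficients are multiplied by $(\overline r-\underline r)^2$.

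Put $\chi=0$ if the rewards of different users are known to be independent. Put $\chi=1$ if the joint law within a slot is arbitrary.

\subsection{Server Computing Capacity}
Server $j$ has $M_j\ge1$ resource units, and $M=\sum_jM_j\ge N$. If more than $M_j$ tasks arrive, it processes a uniformly random set of $M_j$ of them. Dropped tasks earn zero. As in the matching phase of DEBO, users may also bid for specific units, and each unit then goes to its highest bidder. We use only the bids $1$ and $2$, and Section~\ref{sec:ext} uses none.

\subsection{Problem Formulation}
An \emph{assignment} $a=(a_i)$ places each user on a server and respects the capacities. Its value is $V(a)=\sum_i\mu_{ia_i}$, and $V^*$ is the optimal value. The \emph{loss} of a slot is $V^*$ minus the total mean reward of the processed tasks. The regret $\R(T)$ is the expected total loss of the first $T$ slots. Every loss lies in $[0,N\overline r]$, and the loss of an assignment is at most $N$.

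Assume that some assignment is suboptimal. Let $\Delta_{\min}$ be the least positive value of $V^*-V(a)$, and let
\[
\Delta_{ij}=V^*-\max\{V(a):a_i=j\}.
\]
Our scheme takes an input $\Delta_0\in[0,\Delta_{\min}]$. \emph{If the optimum is unique, one may take $\Delta_0=0$.} If there are ties, we require $\Delta_0>0$. DEBO uses the gap in both cases.

Set $D_{ij}=\max\{\Delta_{ij},\Delta_0\}$, $m=N(K-1)$ and $\kappa=\min\{N,K\}$. Fix an optimum $a^*$, and list the $D_{ij}$ with $j\ne a_i^*$ as $D_1\le\dots\le D_m$. The list does not depend on $a^*$, since the $N$ omitted entries all equal $\Delta_0$. We have $0<D_k\le2$. Indeed, any two assignments are connected by steps that relocate one user or swap two. Each step changes $V$ by at most $2$, and one step suffices to put $i$ on $j$.

Let $S$ be the largest number of full servers in an optimal assignment, and let $q=\min\{K,S+1,m\}$. Our bound is expressed through
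\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{k=1}^{m}\frac1{D_k}+\chi\sum_{k=1}^{q}\frac{2(k-1)}{D_k}.
\end{equation}
Note that $\Gamma\ge m/2\ge N/2$. In our results and proofs, $O(\cdot)$ hides only absolute constants.

\section{Decentralized Task Offloading Scheme}
\subsection{Exchange Graph}
For an assignment $a$, we define a directed multigraph $G(a)$. Each full server is a node. The servers with spare capacity, if there are any, together form one node $0$. Let $q_a$ be the number of nodes. Each pair $e=(i,j)$ with $j\ne a_i$ is an arc from the node of $a_i$ to the node of $j$, called a \emph{move}. If node $0$ exists, there is also a \emph{free arc} from $0$ to every other node.

A \emph{cycle} means a simple directed cycle, possibly a loop. It contains at most one free arc and is determined by its moves. The notations $e\in C$ and $|C|$ refer to moves only, so $1\le|C|\le\kappa$. Every move lies on a cycle with at most two nodes.

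For a set $C$ of moves, let $C^+$ consist of its pairs $(i,j)$, and let $C^-$ consist of the corresponding pairs $(i,a_i)$. We write $\mu(C^\pm)$ for the sums of the means over these sets, and similarly for other arrays. Put $w(C)=\mu(C^-)-\mu(C^+)$.

\begin{lem}\label{lem:graph}
Making the moves of a cycle $C$ of $G(a)$ gives an assignment $a\oplus C$ of value $V(a)-w(C)$. If $a$ is suboptimal, some cycle has $w(C)\le-\Delta_{\min}$.
\end{lem}
See Appendix~\ref{app:learn} for the proof.

\subsection{Certify-and-Audit Offloading}
\subsubsection{Algorithm Design}
Fix $\theta\in(0,1/24]$. Time is divided into stages, with budgets $B_1=\lceil NK/\theta\rceil$ and $B_{n+1}=B_n^2$. Within a stage, write
\[
B=B_n,\qquad \Lambda=\Lambda_n=\ln B,\qquad L=108\,\overline r\kappa\Lambda/\theta^2 .
\]
Algorithm~\ref{alg} first learns a candidate, at a confidence level that does not depend on $T$. It then audits the candidate over a sequence of epochs. Typically an early stage lasts forever.

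\begin{algorithm}[ht]
\caption{CAO: Certify-and-Audit Offloading}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\{M_j\}$, $N$, $\chi$, $\Delta_0$, $\theta$
\FOR{stage $n=1,2,\dots$}
\STATE \textbf{Learning}: discard all data, then sample until some $a$ is certified or $B$ sampling slots have been used;
\IF{$a$ is certified}
\FOR{epoch $l=1,2,\dots$}
\STATE \textbf{Exploration}: play $a\oplus\gamma_1,\dots,a\oplus\gamma_J$, then play $a$ for $\lceil BL\rceil$ slots;
\STATE \textbf{Voting}: if some user raises an alarm, go to the next stage;
\STATE \textbf{Exploitation}: play $a$ for $\lceil\exp(2(1-12\theta)Ll)\rceil$ slots;
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Signaling}
In a signaling slot, user $i$ normally bids $1$ for unit $i$. To send the bit $1$ to user $i'$, it bids $2$ for unit $i'$ instead. The receiver sees reward zero exactly when the bit is $1$. We call this a \emph{link}. Disjoint pairs can use links in parallel. By doubling, one bit reaches all users in $\lceil\log_2N\rceil$ slots, using $N-1$ links. A vote gathers the OR of the users' bits and announces it, at twice this cost.

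\subsubsection{Learning Phase}
Whenever the number of samples of $(i,j)$ reaches a power of two $n_{ij}$, user $i$ announces their mean, rounded down to the grid $\underline r+B^{-1}\mathbb Z$. Let $\hat\mu_{ij}$ be the last announced value, and let $\rho_{ij}=3\sqrt{\Lambda/n_{ij}}$. All choices below are fixed functions of public data, so the users agree on them.

While some pair has no sample, the users play an assignment containing such a pair. Afterwards, before each sampling slot, they select $a$ to maximize $\sum_i(\hat\mu_{ia_i}+\lambda\rho_{ia_i})$, where $\lambda=1+2/\theta$. They put
\[
\hat w(C)=\hat\mu(C^-)-\hat\mu(C^+)+\theta\Delta_0|C|/\kappa .
\]
The assignment $a$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\rho(C^+)+\rho(C^-)\le\theta\,\hat w(C)\quad\text{for every cycle $C$ of $G(a)$}.
\end{equation}
Otherwise they play $a$ for one sampling slot.

\subsubsection{Exploration and Voting Phases}
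From the public data, Lemma~\ref{lem:schedule} below supplies cycles $\gamma_1,\dots,\gamma_J$. For each move $e$, it also supplies a family $\mathcal H_e$ of probability vectors in $\mathbb R^J$ supported on $\{t:e\in\gamma_t\}$.

For $h\in\mathcal H_e$, let $Y_l(e,h)$ be the average of $\sum_th_tr_e(t)$ over epochs $1,\dots,l$, with $t$ counted from the start of each epoch. Let $Z_{i,l}$ be the mean reward of user $i$ over the $l\lceil BL\rceil$ exploration slots in which $a$ was played. User $i$ raises an alarm if
\begin{equation}\label{eq:alarm}
Z_{i,l}<\hat\mu_{ia_i}-2\rho_{ia_i}\qquad\text{or}\qquad Y_l(e,h)>\hat\mu_e+\rho_e+\sqrt{2\Lambda}\,\|h\|
\end{equation}
for one of its moves $e$ and some $h\in\mathcal H_e$. Here $\|\cdot\|$ is the Euclidean norm. Both tests are local.

\subsection{Performance Analysis of CAO}
\subsubsection{Main Regret Result}
\begin{thm}\label{thm:main}
Let $\Lambda_*=\ln\frac{NK}{\theta D_1}$. For every $T\ge1$, the regret of CAO satisfies
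\begin{equation}\label{eq:main}
\R(T)\le\bigl(1+O(\theta)\bigr)\frac{\Gamma}{2}\ln T+O\bigl(\overline r\theta^{-2}\kappa\Gamma\Lambda_*+\overline rN^2K\Lambda_*^3\bigr).
\end{equation}
\end{thm}
See Appendix~\ref{app:main} for the proof. The second term does not depend on $T$. If the optimum is unique, or if $\Delta_0=\Delta_{\min}$, then $D_1\ge\Delta_{\min}$, and hence
\begin{equation}\label{eq:worst}
\frac\Gamma2\le\frac{(N+\chi K)(K-1)}{2\Delta_{\min}} .
\end{equation}

\noindent\textbf{Remark}: For $N=10$ and $K=3$, as in the experiments of~\cite{wyl}, the coefficient of $\ln T$ in the bound for DEBO exceeds $6\cdot10^4/\Delta_{\min}^2$. The right side of~\eqref{eq:worst} is $10/\Delta_{\min}$ for independent users and $13/\Delta_{\min}$ in general. Theorem~\ref{thm:main} concerns regret only. We do not claim that the exploration schedule is computed in polynomial time.

\subsubsection{Learning Error}
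Call a learning phase \emph{accurate} if every announced value satisfies $|\hat\mu_{ij}-\mu_{ij}|\le\rho_{ij}$.
\begin{lem}\label{lem:learn}
Given the past, a learning phase is accurate with probability at least $1-B^{-6}$. In that case:
\begin{itemize}
\item[(a)] Its sampling slots have total loss $O(\theta^{-2}\kappa\Gamma\Lambda+N^2K)$.
\item[(b)] A certified assignment is optimal, and $w(C)\le(1+\theta)\hat w(C)$ for all its cycles.
\item[(c)] An assignment is certified if $B\ge c_0NK\kappa^2\Lambda/(\theta^4D_1^2)$, where $c_0$ is an absolute constant.
\end{itemize}
\end{lem}
See Appendix~\ref{app:learn} for the proof.

\subsubsection{Exploration Design}
The constants in~\eqref{eq:Gamma} come from the next lemma, in which $y_\gamma$ is the rate at which $\gamma$ is played. Fix a certified $a$. Then $\hat w$ is additive over moves and, by~\eqref{eq:cert}, positive on cycles.

\begin{lem}\label{lem:design}
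Let $H$ be a union of cycles of $G(a)$, with $m_H$ moves, and put $k=\min\{m_H,q_a\}$. There are weights $y_\gamma\ge0$ on the cycles of $H$ such that $x_e=\sum_{\gamma\ni e}y_\gamma>0$ for every move of $H$, and
\begin{equation}\label{eq:cost}
\sum_\gamma y_\gamma\hat w(\gamma)\le m_H+\chi k(k-1).
\end{equation}
Moreover, every cycle $C$ of $H$ satisfies
\begin{align}
\sum_{e\in C}\frac1{x_e}&\le\hat w(C),\label{eq:diag}\\
\sum_\gamma y_\gamma\Bigl(\sum_{e\in C\cap\gamma}\frac1{x_e}\Bigr)^2&\le\hat w(C)\qquad\text{if }\chi=1.\label{eq:full}
\end{align}
\end{lem}
See Appendix~\ref{app:design} for the proof. We mix these designs over all scales of gaps and round the mixture. Put $\hat D_e=\max\{\Delta_0,\min_{C\ni e}\hat w(C)\}$. Define $\hat\Gamma$ by~\eqref{eq:Gamma}, using the sorted $\hat D_e$ and $\min\{q_a,m\}$ in place of the $D_k$ and $q$.

\begin{lem}\label{lem:schedule}
There are cycles $\gamma_1,\dots,\gamma_J$ with $\sum_t\hat w(\gamma_t)\le(1+\theta)L\hat\Gamma$, and families $\mathcal H_e$ of at most $m$ probability vectors supported on $\{t:e\in\gamma_t\}$, with the following property. For every cycle $C$, there are $h^e\in\mathcal H_e$, $e\in C$, such that
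\begin{equation}\label{eq:Q}
Q:=(1-\chi)\sum_{e\in C}\|h^e\|^2+\chi\Bigl\|\sum_{e\in C}h^e\Bigr\|^2\le\frac{(\hat w(C)+\Delta_0)^2}{(1-\theta)^3L}.
\end{equation}
\end{lem}
See Appendix~\ref{app:schedule} for the proof.

\subsubsection{Error Probability of the Audit}
\begin{lem}\label{lem:audit}
Condition on a learning phase that certifies $a$.
\begin{itemize}
\item[(a)] If the phase is accurate, then with probability at least $1-\theta/2$ no alarm is ever raised.
\item[(b)] If $a$ is suboptimal, the exploitation phase of epoch $l$ is reached with probability at most $\exp(-2(1-11\theta)Ll)$.
\end{itemize}
\end{lem}
See Appendix~\ref{app:audit} for the proof.

\section{Tightness of the Regret Bound}
Call a scheme \emph{consistent} if $\R(T)=o(T^\alpha)$ for every $\alpha>0$, on every instance with a unique optimum in the class specified by $\chi$. CAO with $\Delta_0=0$ is consistent. The following bounds also apply to centralized schemes. Throughout this section, $0<\Delta<1/4$.

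\subsection{Independent Users}
\begin{thm}\label{thm:ind}
For every $N$, $K$ and capacity vector, there is an instance with independent rewards, a unique optimum $a^*$, and $\Delta_{ij}=\Delta$ for all $j\neq a^*_i$, on which every consistent scheme satisfies
\[
\liminf_{T\to\infty}\frac{\R(T)}{\ln T}\ge(1-16\Delta^2)\frac{N(K-1)}{2\Delta}.
\]
\end{thm}
See Appendix~\ref{app:lower} for the proof. Let $c_\chi(\Delta)$ be the infimum over consistent schemes of the supremum of $\limsup_T\R(T)/\ln T$ over instances with a unique optimum and $\Delta_{\min}\ge\Delta$. Letting $\theta\to0$ in Theorem~\ref{thm:main} gives the following.

\begin{cor}
For every capacity vector, and for centralized and decentralized schemes alike,
\[
(1-16\Delta^2)\frac{N(K-1)}{2\Delta}\le c_\chi(\Delta)\le\Bigl(1+\chi\frac KN\Bigr)\frac{N(K-1)}{2\Delta}.
\]
\end{cor}

\subsection{Correlated Users}
For $\chi=1$ and $k\le q$, the $k$ smallest gaps have total weight $1+3+\dots+(2k-1)=k^2$ in~\eqref{eq:Gamma}. This total cannot be lowered in general.

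\begin{thm}\label{thm:cor}
Let $\chi=1$, $M=N$ and $2\le k\le K$. There is an instance with a unique optimum $a^*$ in which $k$ of the gaps $\Delta_{ij}$, $j\ne a_i^*$, equal $\Delta$ and the others are at least $1/2$, and on which every consistent scheme satisfies
\[
\liminf_{T\to\infty}\frac{\R(T)}{\ln T}\ge(1-16\Delta^2)\frac{k^2}{2\Delta}.
\]
\end{thm}
See Appendix~\ref{app:lower} for the proof. Here $\Gamma/2=k^2/(2\Delta)+O(NK)$, so the ratio of the two bounds tends to $1$ as $\Delta\to0$. Independent rewards with the same means give $\Gamma/2=k/(2\Delta)+O(NK)$.

\section{Extension to Servers Without Auctions}\label{sec:ext}
Now suppose that servers ignore bids and only drop excess tasks at random. If $M_j\ge N$ for all $j$, no task is ever dropped and the users face separate bandits. We therefore assume $M_1<N$.

\begin{thm}\label{thm:passive}
If $T\ge2$ is known, there is a decentralized scheme without bids that satisfies~\eqref{eq:main} with the additional term $O(\overline r\theta^{-1}N^4K\Lambda_*^2\ln T)$.
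\end{thm}
See Appendix~\ref{app:passive} for the proof. As $D_1\to0$ with the other parameters fixed, the new term is negligible relative to $\Gamma\ln T$. If $T$ is unknown, restarting with horizons $2^{2^n}$ multiplies the terms in $\ln T$ by at most $4$ and the remainder by $O(1+\ln\log_2T)$.

\section{Related Work}
\textbf{Decentralized multi-user MAB}. The model is due to Wang, Ye and Lui~\cite{wyl}. When the gap is unknown, they obtain regret of order $\log^{1+\vartheta}T$. For unit capacities, user-dependent rewards were studied in~\cite{got,metc,beacon}. BEACON~\cite{beacon} allows correlation and, unlike our scheme, handles ties with no information on the gap. It matches the lower bound of~\cite{kveton}, which is proved for a family of paths rather than for assignments. Shareable arms with user-independent rewards are treated in~\cite{share}. Signaling through deliberate conflicts is taken from~\cite{sic}.

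\textbf{Combinatorial semi-bandits}. In the centralized problem, CombUCB1~\cite{kveton} has coefficient $O(N\sum1/\Delta_{ij})$. For independent rewards, the methods of~\cite{combes,degenne} give order $NK\ln^2(2N)/\Delta_{\min}$, and~\cite{perrault,zhou} adapt to the covariance. For independent Gaussian rewards, the optimal constant of each instance is the value of the Graves--Lai program~\cite{graves}, which Cuvelier, Combes and Gourdin~\cite{cuvelier} reduce to a program in the sampling rates. That value can be smaller than $\Gamma/2$. Our claims of sharpness concern worst cases.

\textbf{Sources of the techniques}. Our learning phase combines optimism and doubling updates~\cite{kveton,beacon} with a stopping rule like that of~\cite{clucb}. Its loss is summed by the reverse amortization of~\cite{wangchen}. Verifying a preliminary estimate with a planned design follows~\cite{graves,karnin,end}. The logarithmic barrier is related to inverse-gap weighting~\cite{foster}. The Markov chain tree theorem and the associated cycle decomposition are classical~\cite{kalp,pitman}, and we reprove the parts we need. The step added here is to place the tree polynomial in the barrier, so that its derivative bounds the joint sampling rates.

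\section{Conclusion}
For independent users and small gaps, the worst-case regret constant of decentralized offloading is $N(K-1)/(2\Delta_{\min})$, whatever the capacities. Arbitrary correlation changes the weights of at most $K$ gaps. The worst-case constant under correlation is determined here only within a factor $1+K/N$, and its exact value remains open.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Consider a stage, conditionally on its being reached. Epoch $l+1$ begins within the horizon only if $\exp(2(1-12\theta)Ll)<T$. So the number of its epochs that begin by time $T$ is at most
\begin{equation}\label{eq:epochs}
1+\frac{\ln T}{2(1-12\theta)L}\le1+\frac{\ln T}{L}.
\end{equation}
Each pair is announced $O(\Lambda)$ times, with $O(\Lambda)$ bits each time. The announcements therefore lose $O(\overline rN^2K\Lambda^3)$. A vote takes at most $4\Lambda$ slots and loses at most $4\Lambda N\overline r\le\min\{\theta L\Gamma,BL\}$.

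\emph{Inaccurate learning.} The sampling slots lose at most $NB$. Suppose that some $a$ is certified. By~\eqref{eq:cert}, every cycle has $\hat w(C)\ge B^{-1/2}$. Since $q_a\le K$ and $q_a-1\le N$, we get $\hat\Gamma\le2NK\sqrt B$. Lemma~\ref{lem:schedule} then gives $J\le B^2L$. Thus exploration and voting lose $O(B^3L)$ per epoch. Exploitation loses nothing if $a$ is optimal. Otherwise, by Lemma~\ref{lem:audit}(b), its expected total length is at most $\sum_{l\ge1}2e^{-2\theta Ll}\le1$. By~\eqref{eq:epochs} and the probability bound $B^{-6}$, this case contributes $O(B^{-3}(L+\ln T))$.

\emph{Accurate learning.} Lemma~\ref{lem:learn}(a) bounds the loss of the sampling slots. Let $A_n$ be the event that stage $n$ is reached, is accurate, and certifies an assignment $a$. On $A_n$, this assignment is optimal, so $q_a\le\min\{K,S+1\}$. Every cycle $C\ni e$ has $\Delta_e\le w(C)\le(1+\theta)\hat w(C)$. Hence $\hat D_e\ge D_e/(1+\theta)$ and $\hat\Gamma\le(1+\theta)\Gamma$. One epoch loses at most
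\[
\sum_tw(\gamma_t)+\theta L\Gamma\le\bigl((1+\theta)^3+\theta\bigr)L\Gamma .
\]
By~\eqref{eq:epochs}, all epochs of the stage together lose at most
\begin{equation}\label{eq:good}
(1+O(\theta))\tfrac\Gamma2\ln T+O(L\Gamma).
\end{equation}

\emph{Summing over stages.} Given $A_n$, stage $n$ never ends with probability at least $1-\theta/2$. At most one stage never ends, so $\sum_n\Pr(A_n)\le1/(1-\theta/2)$. Also $\sum_nB_n^{-3}\le\theta\le2\theta\Gamma$. These two facts give the first term of~\eqref{eq:main}.

With $p_n$ the probability of reaching stage $n$, the remaining terms total
\[
\sum_np_n\,O\bigl(\overline r\theta^{-2}\kappa\Gamma\Lambda_n+\overline rN^2K\Lambda_n^3\bigr).
\]
The condition of Lemma~\ref{lem:learn}(c) holds from some stage $n_0$ onward, where $\Lambda_{n_0}=O(\Lambda_*)$. Each such stage ends with probability at most $B^{-6}+\theta/2\le1/24$. As $\Lambda_{n+1}=2\Lambda_n$, it follows that
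\begin{equation}\label{eq:moments}
\sum_np_n\Lambda_n^k=O(\Lambda_*^k),\qquad k=1,2,3.
\end{equation}
This gives the second term of~\eqref{eq:main}. \qed

\section{Proofs of Lemmas~\ref{lem:graph} and~\ref{lem:learn}}\label{app:learn}
\subsection{Proof of Lemma~\ref{lem:graph}}
A cycle leaves each node at most once, so its moves belong to distinct users. A full server gains a user only if it loses one. Node $0$ receives at most one user, on a server with room. This proves the first claim.

Let $a$ be suboptimal. Choose an optimum $a'$ that differs from $a$ in as few users as possible, and draw an arc $a_i\to a_i'$ between servers for each such user. A server that is full under $a$ has at least as many outgoing as incoming arcs.

Suppose that some server $s$ with an outgoing arc has room under $a'$. Walk from $s$ until the walk repeats a server or enters one that has room under $a$. In the first case keep the closed part of the walk, and in the second keep the whole path. Its moves form a cycle $C$ of $G(a)$, possibly with a free arc. Undoing them in $a'$ respects the capacities, since only $s$ can gain load.

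If there is no such $s$, no server has less load under $a'$ than under $a$. The loads are then equal, and every server that meets an arc is full. Any walk closes up and again gives such a cycle $C$.

Undoing $C$ in $a'$ gives an assignment of value $V^*+w(C)$ that is closer to $a$. It is therefore suboptimal, so $w(C)\le-\Delta_{\min}$. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}
The successive samples of a pair are i.i.d., since sampling decisions depend only on the past. By Hoeffding's inequality, the mean of the first $n$ deviates by more than $2\sqrt{\Lambda/n}$ with probability at most $2B^{-8}$. For $n\le B$, rounding adds at most $1/B\le\sqrt{\Lambda/n}$. A union bound gives failure probability at most $2NKB^{-7}\le B^{-6}$. Now assume accuracy.

(a) There are at most $NK$ initial slots, and they lose at most $N^2K$. For a later choice $a$, decompose the arcs $a_i^*\to a_i$ between servers into simple closed walks and simple paths, each path leading from a server that loses load to one that gains load. Each part $P$ has at most $\kappa$ moves. It can be applied alone to $a^*$, and it can be undone alone in $a$.

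Measure $w(P)$ relative to $a^*$, so that the loss of $a$ is $\sum_Pw(P)$. Since $P$ can be applied alone, either $w(P)=0$ or $w(P)\ge D_e$ for all $e\in P$. Since $P$ can be undone alone, the choice of $a$ gives $(\hat\mu+\lambda\rho)(P^+)\ge(\hat\mu+\lambda\rho)(P^-)\ge\mu(P^-)$. Therefore
\begin{equation}\label{eq:chain}
w(P)\le(\lambda+1)\rho(P^+).
\end{equation}
If $w(P)>0$, then
\[
w(P)\le2(\lambda+1)\rho(P^+)-w(P)\le\sum_{e\in P}\bigl(2(\lambda+1)\rho_e-D_e/\kappa\bigr)_+ .
\]
After $n$ samples, $\rho_e\le3\sqrt{2\Lambda/n}$. Comparison with an integral gives $\sum_{n\ge1}(\alpha n^{-1/2}-\beta)_+\le\alpha^2/\beta$. So over all slots, $e$ contributes at most $72(\lambda+1)^2\Lambda\kappa/D_e$. Summing over $e$ proves (a).

(b) Accuracy and~\eqref{eq:cert} give $|\hat w(C)-\theta\Delta_0|C|/\kappa-w(C)|\le\theta\hat w(C)$. Hence $-\Delta_{\min}<w(C)\le(1+\theta)\hat w(C)$ for all cycles. Lemma~\ref{lem:graph} shows that $a$ is optimal.

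(c) Put $\epsilon=\theta D_1/(2\lambda\kappa)$, and suppose that the selected $a$ has $\rho_{ia_i}\le\epsilon$ for all $i$. By~\eqref{eq:chain}, every part has $w(P)<D_1$, so $a$ is optimal. Every cycle $C$ of $G(a)$ then has $w(C)\ge0$ and $\max\{w(C),\Delta_0\}\ge D_1$. It follows that
\[
w(C)+\theta\Delta_0|C|/\kappa\ge\theta D_1|C|/\kappa\ge2\lambda\rho(C^-).
\]
Accuracy now gives $\hat w(C)\ge(2\lambda-1)\rho(C^-)-\rho(C^+)$. The choice of $a$ gives $\hat w(C)\ge\lambda\rho(C^+)-\lambda\rho(C^-)$. Adding these two inequalities yields~\eqref{eq:cert}.

Thus every sampling slot samples some pair that has fewer than $18\Lambda/\epsilon^2$ samples. There are at most $NK\lceil18\Lambda/\epsilon^2\rceil$ such slots, which is less than $B$ if $c_0$ is large enough. \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}
Let $\mathcal X$ be the nonempty cone of nonnegative circulations on $H$ that are positive on all moves. The moves of a cycle connect all its nodes, so the moves weakly connect each component of $H$. The support of any $x\in\mathcal X$ is therefore strongly connected in each component.

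\emph{Trees and cycles.} Fix $x\in\mathcal X$ and a component. The weight of a set of arcs is the product of their $x$-values. Let $\tau_v(x)>0$ be the total weight of the spanning trees of the component that are directed toward $v$. A \emph{unicycle} is a choice of one outgoing arc at each node that contains exactly one cycle.

Let $f$ be an arc with tail $v$. Deleting $f$ is a bijection from the unicycles whose cycle uses $f$ to the trees directed toward $v$. These unicycles therefore have total weight $x_f\tau_v$. Counting the unicycles whose cycle visits $v$ in two ways gives
\[
\tau_v\sum_{f\text{ leaves }v}x_f=\sum_{f\text{ enters }v}x_f\,\tau_{\mathrm{tail}(f)} .
\]
Since $x$ is a circulation, $\tau_v$ is a weighted average of the values at its predecessors. By the maximum principle, $\tau_v(x)$ is the same for all $v$ in the component.

Let $y_\gamma$ be the total weight of the unicycles with cycle $\gamma$, divided by this common value. The bijection gives $\sum_{\gamma\ni f}y_\gamma=x_f$. If the cycle also uses $e\ne f$, then the tree contains $e$. As $\tau_v$ is multilinear,
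\begin{equation}\label{eq:pair}
\sum_{\gamma\ni e,f}y_\gamma\le x_ex_f\,\frac{\partial_e\tau_v(x)}{\tau_v(x)},\qquad v=\mathrm{tail}(f).
\end{equation}

Let $\tau(x)$ be the product of the common values over all components. It is homogeneous of degree at most $q_a-1$. For a cycle $C$, let $\mathbf 1_C$ be the unit circulation on all its arcs, and put
\[
\phi(C)=\frac{d}{ds}\ln\tau(x+s\mathbf 1_C)\Big|_{s=0^+}.
\]
Since $x+s\mathbf 1_C\in\mathcal X$, this derivative may be computed with \emph{any} root $v$ in the component of $C$. Dropping the nonnegative term of a possible free arc gives $\phi(C)\ge\sum_{e\in C}\partial_e\tau_v/\tau_v\ge0$ for each such $v$. Expand the square, and apply~\eqref{eq:pair} for each $f\in C$ with its own root. This gives
\begin{equation}\label{eq:second}
\sum_\gamma y_\gamma\Bigl(\sum_{e\in C\cap\gamma}\frac1{x_e}\Bigr)^2=\sum_{e,f\in C}\frac{\sum_{\gamma\ni e,f}y_\gamma}{x_ex_f}\le\sum_{f\in C}\frac1{x_f}+|C|\,\phi(C).
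\end{equation}

\emph{Choice of the circulation.} Give free arcs $\hat w$-weight zero. For $\beta\ge0$, minimize
\[
F(x)=\hat w\cdot x-\sum_{\text{moves }e}\ln x_e-\beta\ln\tau(x)
\]
over $\mathcal X$. A circulation is a nonnegative combination of cycles, so $\hat w\cdot x\ge c\|x\|_1$ for some $c>0$. Hence the sublevel sets of $F$ are bounded. On them, the move coordinates are also bounded away from zero. They are therefore compact, and a minimizer $x$ exists.

The derivative of $F$ along the ray through $x$ vanishes, and its derivative in the direction $\mathbf 1_C$ is nonnegative. Thus
\begin{equation}\label{eq:kkt}
\sum_\gamma y_\gamma\hat w(\gamma)=\hat w\cdot x\le m_H+\beta(q_a-1),\qquad \hat w(C)\ge\sum_{e\in C}\frac1{x_e}+\beta\phi(C).
\end{equation}

If $\chi=0$, take $\beta=0$. If $\chi=1$ and $m_H\ge q_a$, take $\beta=q_a=k$. Then~\eqref{eq:cost}--\eqref{eq:full} follow from~\eqref{eq:second}, \eqref{eq:kkt} and $|C|\le q_a$.

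If $\chi=1$ and $m_H<q_a$, take $\beta=0$ and multiply $x$ and $y$ by $m_H=k$. The cost is then at most $m_H^2=m_H+k(k-1)$, and $\sum_{e\in C}1/x_e\le\hat w(C)/m_H$. By the Cauchy--Schwarz inequality, the left side of~\eqref{eq:full} is at most $|C|\sum_{e\in C}1/x_e\le\hat w(C)$. \qed

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}
\emph{Mixing the scales.} Let $s_1<\dots<s_P$ be the distinct values of $\hat D_e$. Every move lies on a cycle with at most two moves, so $s_P\le3$. Put $\omega_p=1/s_p-1/s_{p+1}$, with $1/s_{P+1}=0$.

Let $H_p$ be the union of the cycles all of whose moves have $\hat D_e\le s_p$. If $C_e$ is a lightest cycle through $e$, then $\hat D_f\le\hat D_e$ for all $f\in C_e$. So the moves of $H_p$ are exactly those with $\hat D_e\le s_p$. Let $y^p,x^p$ be given by Lemma~\ref{lem:design} for $H_p$.

Give each pair $\alpha=(p',\gamma)$ the mass $\nu_\alpha=\omega_{p'}y^{p'}_\gamma$. The sum of the $\omega_p$ over those $p$ for which $H_p$ has at least $i$ moves is the reciprocal of the $i$-th smallest $\hat D_e$. Since $k(k-1)=\sum_{i\le k}2(i-1)$, inequality~\eqref{eq:cost} gives
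\begin{equation}\label{eq:mixcost}
\sum_\alpha\nu_\alpha\hat w(\gamma)\le\hat\Gamma .
\end{equation}

For $s_p\ge\hat D_e$, define $g^{e,p}(p',\gamma)=s_p/x_e^{p'}$ if $p'\ge p$ and $e\in\gamma$, and let it be zero otherwise. Then
\[
\sum_\alpha\nu_\alpha g^{e,p}(\alpha)=s_p\sum_{p'\ge p}\omega_{p'}=1 .
\]
Applying~\eqref{eq:diag} to $C_e$ shows that $g^{e,p}\le s_p\hat D_e\le9$.

For a cycle $C$, put $u=\hat w(C)+\Delta_0$, and choose $p$ with $s_p=\max_{e\in C}\hat D_e$. Then $s_p\le u$, and $C$ lies in $H_{p'}$ for all $p'\ge p$. Set
\[
Q_C(\alpha)=(1-\chi)\sum_{e\in C}g^{e,p}(\alpha)^2+\chi\Bigl(\sum_{e\in C}g^{e,p}(\alpha)\Bigr)^2 .
\]
By~\eqref{eq:diag} and~\eqref{eq:full},
\[
Q_C(\alpha)\le(s_p\hat w(C))^2\le9u^2,\qquad\sum_\alpha\nu_\alpha Q_C(\alpha)\le s_p^2\sum_{p'\ge p}\omega_{p'}\hat w(C)\le u^2 .
\]

\emph{Rounding.} Let the $X_\alpha$ be independent Poisson variables with means $L\nu_\alpha$. For $W=\sum_\alpha X_\alpha f_\alpha$ with $0\le f_\alpha\le b$, the Chernoff bounds state that
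\[
\Pr\bigl(W<(1-\theta)\E W\bigr)\le e^{-\theta^2\E W/(2b)},\qquad \Pr\bigl(W>(1+\theta)z\bigr)\le e^{-\theta^2z/(3b)}\quad(z\ge\E W).
\]
There are at most $m^2\le B^2$ pairs $(e,p)$ and at most $(m+1)^\kappa\le B^\kappa$ cycles. Hence the inequalities
\begin{equation}\label{eq:round}
\sum_\alpha X_\alpha g^{e,p}(\alpha)\ge(1-\theta)L,\qquad\sum_\alpha X_\alpha Q_C(\alpha)\le(1+\theta)Lu^2
\end{equation}
hold for all $(e,p)$ and all $C$, except with probability at most $B^2e^{-\theta^2L/18}+B^\kappa e^{-\theta^2L/27}\le2B^{-3}$. By~\eqref{eq:mixcost} and Markov's inequality, $\sum_\alpha X_\alpha\hat w(\gamma)\le(1+\theta)L\hat\Gamma$ with probability at least $\theta/(1+\theta)>2B^{-3}$. Fix an outcome with all these properties.

List the cycle of each $\alpha$ exactly $X_\alpha$ times. Let $\mathcal H_e$ consist of the functions $g^{e,p}$ on this list, each normalized to have sum one. By~\eqref{eq:round}, $Q\le(1+\theta)u^2/((1-\theta)^2L)$, which implies~\eqref{eq:Q}. \qed

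\section{Proof of Lemma~\ref{lem:audit}}\label{app:audit}
Given the learning phase, the audit schedule is fixed. Define the statistics for all $l$ as if the audit never stopped. Since $\rho_{ia_i}^2\ge9\Lambda/B$, Hoeffding's inequality gives, for either sign,
\begin{equation}\label{eq:base}
\Pr\bigl(\pm(Z_{i,l}-\mu_{ia_i})>\rho_{ia_i}\bigr)\le e^{-18\Lambda Ll}.
\end{equation}

(a) Hoeffding's inequality also gives $\Pr(Y_l(e,h)-\mu_e>\sqrt{2\Lambda}\|h\|)\le B^{-4l}$. Under accuracy, each of the at most $m^2+N\le B^2$ tests in~\eqref{eq:alarm} therefore fires in epoch $l$ with probability at most $B^{-4l}$. The sum over all tests and epochs is at most $2B^{-2}\le\theta/2$.

(b) If $\mu_{ia_i}<\hat\mu_{ia_i}-3\rho_{ia_i}$ for some $i$, the claim follows from~\eqref{eq:base}. Assume otherwise. By Lemma~\ref{lem:graph}, there is a cycle $C$ with $w(C)\le-\Delta_0$. Hence
\[
\mu(C^+)\ge\hat\mu(C^-)-3\rho(C^-)+\Delta_0 .
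\]
Put $u=\hat w(C)+\Delta_0$, and take the vectors $h^e$ of Lemma~\ref{lem:schedule}. They are nonnegative, so $\sum_e\|h^e\|^2\le Q$ for either value of $\chi$. By~\eqref{eq:Q} and the choice of $L$,
\[
\sqrt{2\Lambda}\sum_{e\in C}\|h^e\|\le\sqrt{2\Lambda\kappa Q}\le\theta u .
\]
If no alarm is raised in epoch $l$, then~\eqref{eq:alarm} and~\eqref{eq:cert} give
\[
\mu(C^+)-\sum_{e\in C}Y_l(e,h^e)\ge\hat w(C)-\theta\Delta_0+\Delta_0-3\theta\hat w(C)-\theta u\ge(1-4\theta)u .
\]
The sum on the left has mean $\mu(C^+)$. If $\chi=1$, regard it as a sum of independent terms indexed by slots. If $\chi=0$, regard it as a sum of independent terms indexed by slots and users. In either case, the squared lengths of the ranges of the terms add up to at most $Q/l$. By Hoeffding's inequality, the displayed event has probability at most
\[
\exp\bigl(-2(1-4\theta)^2(1-\theta)^3Ll\bigr)\le\exp\bigl(-2(1-11\theta)Ll\bigr).
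\]
This proves (b). \qed

\section{Proofs of Theorems~\ref{thm:ind} and~\ref{thm:cor}}\label{app:lower}
We use the change of measure of~\cite{lai}. If two instances have different unique optima, the laws $P_T,P_T'$ of the history of a consistent scheme satisfy
\begin{equation}\label{eq:change}
\liminf_{T\to\infty}\mathrm{KL}(P_T,P_T')/\ln T\ge1 .
\end{equation}
Indeed, let $A$ be the event that the first optimum is served in more than $T/2$ slots. Consistency gives $P_T(A^c)+P_T'(A)=o(T^{\alpha-1})$ for every $\alpha>0$. By the Bretagnolle--Huber inequality, this sum is at least $\frac12e^{-\mathrm{KL}(P_T,P_T')}$.

We also use that, for $p,p'\in[\frac12-2\Delta,\frac12+2\Delta]$, the Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(p,p')=\int_p^{p'}\frac{z-p}{z(1-z)}\,dz\le\frac{(p-p')^2}{b},\qquad b=\frac{1-16\Delta^2}{2}.
\end{equation}
Finally, the tasks processed in a slot can be completed to an assignment, and this does not increase the loss. Below, we describe rewards after subtracting $\underline r$.

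\subsection{Proof of Theorem~\ref{thm:ind}}
Fix any assignment $a^*$. For a node $u$ of $G(a^*)$, let $z_u$ be its number of servers, and let $\sigma_u$ be its number of users divided by $z_u$. Only $\sigma_0$ can vanish. For $u\ne v$, there are $m_{uv}=\sigma_uz_uz_v$ moves from $u$ to $v$. Put
\[
c_{uv}=\frac{\Delta\,\sigma_u}{\sigma_u+\sigma_v}=\frac{\Delta\,m_{uv}}{m_{uv}+m_{vu}}\quad(u\ne v),\qquad c_{00}=\Delta .
\]
If node $0$ exists, set $\pi_0=0$ and $\pi_v=c_{0v}$ for $v\ne0$. Otherwise set $\pi=0$.

The pairs of $a^*$ earn the constant $1/2$. A move $e$ from $u$ to $v$ earns an independent Bernoulli reward with mean $\frac12-(c_e+\pi_u-\pi_v)$, where $c_e=c_{uv}>0$.

The weight $w(C)$ of a cycle is the sum of the $c_{uv}$ over all its arcs, including a free arc. For a loop, this is $\Delta$. For a longer cycle it is at least $\Delta$, because each denominator is at most the sum of $\sigma$ over the nodes of the cycle. Equality holds when there are two nodes.

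The moves of any other assignment, together with suitable free arcs, form a circulation and split into cycles. So $a^*$ is the unique optimum, and $\Delta_e=\Delta$ for every move. Full servers cannot gain load and $\pi\ge0$, so every assignment loses at least the sum of the $c_e$ over its moves. Let $n_e\ln T$ be the expected number of slots in which $e$ is processed. Then
\begin{equation}\label{eq:lowloss}
\R(T)/\ln T\ge\sum_ec_en_e .
\end{equation}

Consider a cycle $C$ of one of two types. The first is a single move with $c_e=\Delta$, that is, a loop, or a move into node $0$ when $\sigma_0=0$. The second is a pair of opposite moves between two distinct nodes. Raise the mean of each $e\in C$ by $c_e+\epsilon$. For small $\epsilon>0$, every assignment that uses a move outside $C$ remains worse than $a^*$. The assignment $a^*\oplus C$ gains $|C|\epsilon$, and a proper subset of $C$ gains less. So $a^*\oplus C$ is the new unique optimum.

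Apply~\eqref{eq:change}, the chain rule for divergence and~\eqref{eq:kl}, and let $\epsilon\to0$. This gives
\[
\sum_{e\in C}c_e^2n_e\ge b-o(1).
\]
For the first type, this says that $c_en_e\ge b/\Delta-o(1)$. For the second, let $F_{uv}$ be the sum of the $n_e$ over the moves from $u$ to $v$. Averaging over all opposite pairs gives
\[
b-o(1)\le\frac{c_{uv}^2F_{uv}}{m_{uv}}+\frac{c_{vu}^2F_{vu}}{m_{vu}}=\frac{\Delta\,(c_{uv}F_{uv}+c_{vu}F_{vu})}{m_{uv}+m_{vu}} .
\]
Thus the $m$ moves fall into groups, each of which contributes at least $b/\Delta-o(1)$ per move to~\eqref{eq:lowloss}. The total is $mb/\Delta-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:cor}}
Fix an assignment $a^*$, and choose a user $i_j$ on each server $j\le k$. Call the $k$ pairs $(i_j,j+1)$, with $k+1$ read as $1$, the \emph{ring}. The pairs of $a^*$ earn $1/2$. All ring pairs earn \emph{the same} Bernoulli variable, with mean $\frac12-\Delta/k$. All other pairs earn $0$.

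An assignment with a move outside the ring loses at least $1/2$. Since $M=N$, the only other assignment besides $a^*$ makes all the ring moves, and it loses $\Delta$. This gives the stated gaps. It also shows that each slot in which a ring pair is processed loses at least $\Delta$.

Raising the Bernoulli mean to $\frac12+\epsilon$ makes the ring assignment the unique optimum. Only slots in which a ring pair is processed distinguish the two instances. Each reveals a single Bernoulli variable, so by~\eqref{eq:kl} it adds at most $(\Delta/k+\epsilon)^2/b$ to the divergence. Now~\eqref{eq:change}, with $\epsilon\to0$, gives $\liminf_T\R(T)/\ln T\ge bk^2/\Delta$. \qed

\section{Proof of Theorem~\ref{thm:passive}}\label{app:passive}
Replace $L$ by $\max\{L,\theta\ln T\}$. The lemmas use only a lower bound on $L$, so they remain valid. In Appendix~\ref{app:main}, the change adds $O(\theta\Gamma\ln T)$ to~\eqref{eq:good} and $O(B^{-3}\ln T)$ to the inaccurate case. Hence~\eqref{eq:main} still holds.

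By~\eqref{eq:epochs}, each stage now has at most $1+1/\theta$ votes within the horizon. It therefore uses $O(N^2K\Lambda^2+N/\theta)$ links. By~\eqref{eq:moments}, the expected total number of links is $O(\theta^{-1}N^2K\Lambda_*^2)$.

Carry out the links one at a time, each over $\lceil2N\ln T\rceil$ slots. The receiver and $M_1-1$ designated users other than the sender offload to server $1$. The sender joins them exactly when its bit is $1$. Everyone else offloads to server $2$. The receiver reads $1$ if its task is ever dropped.

The bit $0$ is always read correctly. For the bit $1$, the receiver is dropped in each slot independently with probability $1/(M_1+1)\ge1/N$, so the link fails with probability at most $T^{-2}$. The probability that some link fails within the horizon is at most $1/T$, and this event contributes at most $N\overline r$ to the regret. Until a failure, the run coincides with a run of CAO whose signaling has been lengthened. Each link loses $O(\overline rN^2\ln T)$. Multiplying by the expected number of links gives the additional term. \qed

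\end{document}
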